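# Exchanging Prior and Posterior Draws for a One-Step Proof of PAC-Bayes Bounds with Complexity Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds rarely let the user choose how the complexity of a model is measured. Viallard et al. (2024) proved one that does, by comparing a hypothesis drawn from a Gibbs distribution with a hypothesis drawn from a prior. Their proof combines a disintegrated PAC-Bayesian theorem, an estimate of the normalization constant, and a union bound. In this paper, we prove their theorem by computing one expectation and applying Markov's inequality once. The idea is that the complexity term is exactly the log-density ratio for exchanging the two hypotheses. The proof uses no PAC-Bayesian result and no additional assumption. It also lowers the confidence factor from $4/\delta^2$ to $1/\delta$, which is optimal at this level of generality.

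## 1 INTRODUCTION

A central task of statistical learning theory is to control the generalization gap, *i.e.*, the deviation between the true risk of a model and its empirical risk. The available guarantees weigh the number of examples against some measure of complexity, and each theory typically comes with its own measure.

Viallard et al. (2024, Theorem 3) obtained a bound in which the user supplies this measure. It holds for a hypothesis $h$ drawn from a Gibbs distribution, and it avoids the normalization constant of that distribution by means of a second hypothesis $h'$ drawn from the prior. However, their proof treats the two draws separately: *(i)* a theorem of Rivasplata et al. (2020) handles $h$, *(ii)* a second deviation inequality handles $h'$, and *(iii)* a union bound joins the two. This is the only earlier proof of the result that we know of.

In this paper, we treat the two draws together. Exponentiating the difference between the gap and the complexity term gives a random variable whose mean can be computed exactly, so Markov's inequality concludes. The whole argument is about as long as the proof of step *(i)* alone, and its conclusion is stronger. The cancellation behind it is the one used in the exchange algorithm of Murray et al. (2006). Our contribution is to observe that it proves this theorem directly.

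**Paper's Organization.** Section 2 fixes the setting and recalls the theorem to be proved. Section 3 explains the argument and states our results. The complete proof of the main theorem is in Appendix A.1.

## 2 PRELIMINARIES

### 2.1 Notations and Setting

We keep the setting of Viallard et al. (2024). Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^m\sim\mathcal D^m$ be a learning sample. For a hypothesis set $\mathcal H$ and a loss $\ell:\mathcal H\times(\mathcal X\times\mathcal Y)\to\mathbb R$, the true and empirical risks are
$$
\mathrm R^\ell_{\mathcal D}(h)=\mathop{\mathbb E}_{(\mathbf x,y)\sim\mathcal D}\ell(h,(\mathbf x,y)),
\qquad
\mathrm R^\ell_{\mathcal S}(h)=\frac1m\sum_{i=1}^m\ell(h,(\mathbf x_i,y_i)).
$$
A generalization gap is any function $\phi:\mathbb R^2\to\mathbb R$, and we abbreviate $\varphi(h,\mathcal S)=\phi(\mathrm R^\ell_{\mathcal D}(h),\mathrm R^\ell_{\mathcal S}(h))$.

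We write $\mathcal M(\mathcal H)$ for the strictly positive probability densities with respect to a reference measure $\lambda$ on $\mathcal H$. The prior is a fixed $\pi\in\mathcal M(\mathcal H)$. The posterior is the Gibbs distribution associated with a *parametric function* $\mu:\mathcal H\times(\mathcal X\times\mathcal Y)^m\to\mathbb R$, namely
$$
\rho_{\mathcal S}(h)\propto\exp[-\mu(h,\mathcal S)].\tag{1}
$$
All probabilities refer to drawing $\mathcal S\sim\mathcal D^m$, then $h\sim\rho_{\mathcal S}$, and $h'\sim\pi$ independently of $(\mathcal S,h)$. As in the original statement, it is understood that the functions are measurable, the risks are well defined, and Equation (1) can be normalized.

The bounds involve a complexity term and an exponential moment:
$$
\Delta(h,h',\mathcal S)=\mu(h',\mathcal S)-\mu(h,\mathcal S)+\ln\frac{\pi(h')}{\pi(h)},
\qquad
\xi=\mathop{\mathbb E}_{\mathcal V\sim\mathcal D^m}\mathop{\mathbb E}_{g\sim\pi}e^{\varphi(g,\mathcal V)}\in(0,+\infty].
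$$

### 2.2 Disintegrated PAC-Bayesian Bounds

Disintegrated bounds go back to Catoni (2007) and Blanchard and Fleuret (2007). They concern a single draw from the posterior. The general form, due to Rivasplata et al. (2020, Theorem 1 *(i)*), says that with probability at least $1-\delta$,
$$
\varphi(h,\mathcal S)\le\ln\frac{\rho_{\mathcal S}(h)}{\pi(h)}+\ln\frac{\xi}{\delta}.\tag{2}
$$
Evaluating Equation (2) requires the normalization constant of $\rho_{\mathcal S}$. The following theorem removes this requirement.

**Theorem 1** (Viallard et al., 2024, Theorem 3). *For any $\mathcal D$, $\mathcal H$, $\ell$, $\phi$, $\pi$ and $\mu$ as in Section 2.1, and for any $\delta\in(0,1]$, with probability at least $1-\delta$ over $(\mathcal S,h,h')$,*
$$
\varphi(h,\mathcal S)\le\Delta(h,h',\mathcal S)+\ln\frac{4\xi}{\delta^2}.
$$

Neither Equation (2) nor Theorem 1 is used in our proofs.

## 3 EXCHANGING HYPOTHESES IN GENERALIZATION BOUNDS

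Section 3.1 gives the idea of the proof, and Section 3.2 states the resulting bounds.

### 3.1 The Framework

By Equation (1), we have $e^{\mu(h,\mathcal S)-\mu(h',\mathcal S)}=\rho_{\mathcal S}(h')/\rho_{\mathcal S}(h)$, and hence
$$
e^{-\Delta(h,h',\mathcal S)}=\frac{\pi(h)\,\rho_{\mathcal S}(h')}{\rho_{\mathcal S}(h)\,\pi(h')}.\tag{3}
$$
The denominator is the density of $(h,h')$ given $\mathcal S$, and the numerator is the same density with its arguments exchanged. Weighting by $e^{-\Delta}$ therefore turns $h$ into a draw from the prior and $h'$ into a draw from the posterior. The gap does not involve $h'$, so under this weight it behaves exactly like the gap of a hypothesis chosen without looking at the data.

### 3.2 Bounds with Complexity Measures

#### 3.2.1 General Generalization Bound

Equation (3) and Markov's inequality give our main result.

**Theorem 2.** *For any $\mathcal D$, $\mathcal H$, $\ell$, $\phi$, $\pi$ and $\mu$ as in Section 2.1, and for any $\delta\in(0,1]$, with probability at least $1-\delta$ over $(\mathcal S,h,h')$,*
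$$
\phi(\mathrm R^\ell_{\mathcal D}(h),\mathrm R^\ell_{\mathcal S}(h))
\le\mu(h',\mathcal S)-\mu(h,\mathcal S)+\ln\frac{\pi(h')}{\pi(h)}
+\ln\left[\frac1\delta\mathop{\mathbb E}_{\mathcal V\sim\mathcal D^m}\mathop{\mathbb E}_{g\sim\pi}e^{\phi(\mathrm R^\ell_{\mathcal D}(g),\mathrm R^\ell_{\mathcal V}(g))}\right].
$$

Since $1/\delta\le4/\delta^2$, Theorem 2 implies Theorem 1 in full. When $\xi$ is finite, its right-hand side is smaller by $\ln(4/\delta)$ for every outcome. Appendix C shows that the factor $1/\delta$ cannot be lowered.

#### 3.2.2 Practical Bound with Uniform Priors

For a bounded loss, a standard choice of gap is $\phi(p,q)=m\,\mathrm{kl}(q\|p)$, where $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$ with the usual conventions at the boundary. It yields the following bound.

**Corollary 3.** *Assume that $\ell$ takes values in $[0,1]$, that $\lambda(\mathcal H)<\infty$, and that $\pi$ is uniform. For any $\mathcal D$, $\mu$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $(\mathcal S,h,h')$,*
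$$
\mathrm{kl}\big[\mathrm R^\ell_{\mathcal S}(h)\,\|\,\mathrm R^\ell_{\mathcal D}(h)\big]
\le\frac1m\left[\mu(h',\mathcal S)-\mu(h,\mathcal S)+\ln\frac{2\sqrt m}{\delta}\right].
$$

#### 3.2.3 Practical Bound with Informed Priors

The prior may itself be a Gibbs distribution, provided that it does not depend on $\mathcal S$.

**Corollary 4.** *Assume that $\ell$ takes values in $[0,1]$ and that $\pi(h)\propto\exp[-\omega(h)]$ for some $\omega:\mathcal H\to\mathbb R$. For any $\mathcal D$, $\mu$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $(\mathcal S,h,h')$,*
$$
\mathrm{kl}\big[\mathrm R^\ell_{\mathcal S}(h)\,\|\,\mathrm R^\ell_{\mathcal D}(h)\big]
\le\frac1m\left[\big[\mu(h',\mathcal S)-\omega(h')\big]-\big[\mu(h,\mathcal S)-\omega(h)\big]+\ln\frac{2\sqrt m}{\delta}\right].
$$

These are Corollaries 4 and 5 of Viallard et al. (2024), with $2\sqrt m/\delta$ in place of $8\sqrt m/\delta^2$. The numerical gain is $\frac1m\ln\frac4\delta$, which is small for large samples.

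## 4 CONCLUSION

The PAC-Bayesian bound with complexity measures follows from one exchange of the two sampled hypotheses and one application of Markov's inequality. The proof also shows that the auxiliary draw $h'$ consumes no confidence: Theorem 2 has the same last term as Equation (2). The remaining price of avoiding the normalization constant lies in $\Delta$, which can be large when $h'$ fits the data poorly. Reducing this term is the natural direction for obtaining tighter bounds in practice.

## References

Blanchard, G. and Fleuret, F. (2007). Occam's hammer. In *COLT*.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56.

Dombowsky, A., Engelhardt, B. E., and Ramdas, A. (2026). Besag-Clifford e-values for unnormalized testing. arXiv:2603.15845.

Grosse, R. B., Ghahramani, Z., and Adams, R. P. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

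Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Maurer, A. (2025). Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071.

Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. (2006). An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 93(2).

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In *UAI*. arXiv:1206.6848.

Rivasplata, O., Kuzborskij, I., Szepesvári, C., and Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*. arXiv:2006.13057.

Viallard, P., Emonet, R., Habrard, A., Morvant, E., and Zantedeschi, V. (2024). Leveraging PAC-Bayes theory and Gibbs distributions for generalization bounds with complexity measures. In *AISTATS*, PMLR 238:3007–3015. arXiv:2402.13285.

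Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *The Annals of Statistics*, 49(3).

---

The appendix has three parts: *(i)* Appendix A proves the results of Section 3, *(ii)* Appendix B compares our argument with earlier ones, and *(iii)* Appendix C shows that the confidence factor is optimal.

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 2

**Theorem 2** (restated). *For any $\delta\in(0,1]$, with probability at least $1-\delta$ over $(\mathcal S,h,h')$, we have $\varphi(h,\mathcal S)\le\Delta(h,h',\mathcal S)+\ln(\xi/\delta)$.*

*Proof.* We may assume $\xi<\infty$, since otherwise the claim is trivial. As $e^{\mu(h,\mathcal S)-\mu(h',\mathcal S)}=\rho_{\mathcal S}(h')/\rho_{\mathcal S}(h)$, we have
$$
W\triangleq e^{\varphi(h,\mathcal S)-\Delta(h,h',\mathcal S)}
=e^{\varphi(h,\mathcal S)}\,\frac{\pi(h)\,\rho_{\mathcal S}(h')}{\rho_{\mathcal S}(h)\,\pi(h')}>0.
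$$
The denominator is the density of $(h,h')$ given $\mathcal S$, so it cancels in the expectation:
$$
\mathbb E\,W=\mathop{\mathbb E}_{\mathcal S\sim\mathcal D^m}\Bigg[\int_{\mathcal H}e^{\varphi(h,\mathcal S)}\pi(h)\,d\lambda(h)\ \underbrace{\int_{\mathcal H}\rho_{\mathcal S}(h')\,d\lambda(h')}_{=1}\Bigg]=\xi .
$$
By Markov's inequality, $W\le\xi/\delta$ with probability at least $1-\delta$. Taking logarithms gives the claim. ∎

### A.2 Proof of Corollaries 3 and 4

The corollaries need one classical moment bound, which the original ones also use. Let $M$ be the average of $m$ i.i.d. variables in $[0,1]$ with mean $p$. Then
$$
\mathbb E\,e^{m\,\mathrm{kl}(M\|p)}\le\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le2\sqrt m.\tag{4}
$$
This is due to Maurer (2004, Lemma 3, Theorem 1 and its proof), who gives the last inequality for $m\ge8$. For $m=1,\dots,7$, the sum is at most $2$, $2.5$, $2.89$, $3.22$, $3.52$, $3.78$ and $4.02$ respectively, so the inequality holds there too.

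*Proof of Corollary 4.* Let $\phi(p,q)=m\,\mathrm{kl}(q\|p)$ wherever this is defined and finite, and let $\phi=0$ elsewhere. If a fixed hypothesis has true risk $0$ or $1$, its empirical risk almost surely takes the same value. Since the law of $(\mathcal S,h)$ has a density with respect to $\mathcal D^m\otimes\lambda$, Tonelli's theorem gives $\varphi(h,\mathcal S)=m\,\mathrm{kl}[\mathrm R^\ell_{\mathcal S}(h)\|\mathrm R^\ell_{\mathcal D}(h)]$ almost surely.

Exchanging the two expectations in $\xi$ and applying Equation (4) for each $g$ gives $\xi\le2\sqrt m$. We conclude by substituting $\ln\frac{\pi(h')}{\pi(h)}=\omega(h)-\omega(h')$ in Theorem 2 and dividing by $m$. ∎

*Proof of Corollary 3.* Take $\omega=0$ in Corollary 4. ∎

## B COMPARISON WITH THE PROOFS OF THE LITERATURE

### B.1 About Viallard et al. (2024)'s Proof

The variable $W$ of Appendix A.1 is the product of
$$
A=e^{\varphi(h,\mathcal S)}\frac{\pi(h)}{\rho_{\mathcal S}(h)}
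\qquad\text{and}\qquad
B=\frac{\rho_{\mathcal S}(h')}{\pi(h')}.
$$
In this notation, the original proof has four steps.

1. It invokes Equation (2), itself a change of measure followed by Markov's inequality, to get $A\le2\xi/\delta$ with probability at least $1-\delta/2$.
2. It expands $\ln\frac{\rho_{\mathcal S}(h)}{\pi(h)}$ and rewrites the normalization constant as an expectation under the prior.
3. It bounds that expectation from below with a second Markov inequality. This amounts to $B\le2/\delta$ with probability at least $1-\delta/2$.
4. It takes a union bound.

Our proof does the work of the first step with $AB$ in place of $A$. The other three steps are replaced by the identity $\int\rho_{\mathcal S}\,d\lambda=1$. No other division of the confidence $\delta=\delta_1+\delta_2$ in the original proof would give Theorem 2, because $1/(\delta_1\delta_2)\ge4/\delta^2$.

### B.2 About Rivasplata et al. (2020)'s Bound

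A change of measure followed by Markov's inequality is the standard method for disintegrated bounds, and we claim no novelty for it. What differs here is the pair of measures. Rivasplata et al. (2020) allow data-dependent priors, so Theorem 2 can be read in hindsight as their bound on $\mathcal H\times\mathcal H$, with posterior $\rho_{\mathcal S}\otimes\pi$ and prior $\pi\otimes\rho_{\mathcal S}$. A data-dependent prior usually makes the exponential moment hard to control. This one leaves it unchanged, because its dependence on $\mathcal S$ lies in the coordinate that the gap ignores.

### B.3 About Maurer (2025)'s Bound

Maurer (2025, Theorem 3.1) gives a short direct proof of a related bound for $\rho_{\mathcal S}(h)\propto\pi(h)e^{-\beta\mathrm R^\ell_{\mathcal S}(h)}$. He derives Equation (2) and then bounds the normalization constant from below using the prior mass of a sublevel set of the empirical risk. His confidence factor is also $1/\delta$, but his bound contains this prior mass instead of a sampled hypothesis $h'$. As he remarks, the passage to a bound like Theorem 1 absorbs the mass into the confidence parameter through a union bound. Our proof needs neither the lower bound nor the union bound.

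### B.4 Related Works

Cancelling an intractable normalization constant with an auxiliary draw is a known device in Markov chain Monte Carlo (Møller et al., 2006). In particular, Equation (3) has the form of the likelihood factor in the acceptance ratio of the exchange algorithm (Murray et al., 2006). Applying Markov's inequality to an unbiased estimator of a normalization constant is also standard (see, *e.g.*, Grosse et al., 2015).

In the language of testing, $A/\xi$ is an e-value, *i.e.*, a nonnegative variable with mean at most one, and $B$ is an e-value conditionally on $(\mathcal S,h)$. Our computation is thus an instance of the principle that sequential e-values can be multiplied (Vovk and Wang, 2021). Dombowsky et al. (2026) also use auxiliary draws to build e-values from unnormalized densities, for the purpose of hypothesis testing. To our knowledge, these ideas had not been used to prove Theorem 1.

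## C OPTIMALITY OF THE CONFIDENCE FACTOR

The following example concerns the general statement. It does not exclude improvements for particular choices of $\phi$ or $\mu$.

**Proposition 5.** *For any $\delta\in(0,1)$ and any $c\in(0,1/\delta)$, Theorem 2 becomes false if the factor $1/\delta$ is replaced by $c$.*

*Proof.* Choose $p$ with $\delta<p<\min(1,1/c)$. Let $m=1$ and $\mu=0$, and let $\mathcal H$ consist of a single classifier, with $\lambda$ the counting measure. Take the 01-loss and a distribution $\mathcal D$ under which this classifier errs with probability $p$.

For the gap $\phi(a,b)=tb$, we have $\Delta=0$ and $\xi=pe^t+1-p$. Since $cp<1$, we can fix $t$ large enough that $e^t>c\,\xi$. Whenever the classifier errs on the single example, we then have $\varphi(h,\mathcal S)=t>\Delta+\ln(c\,\xi)$. This event has probability $p>\delta$. ∎
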